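# CONVERGENCE OF RECURRENT BACK-PROPAGATION IN NONSMOOTH NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We extend the convergence theorem for recurrent back-propagation (real-time recurrent learning) to contractive networks built from $C^1$ functions and rectifiers. The weights are confined to a convex compact set. The data are bounded, near epoch dependent on a mixing process, and have a limiting law. The algorithm follows a differential inclusion along which the true mean squared error does not increase. This is the projected gradient flow when the kinks have probability zero. Otherwise the algorithm can converge to a nonstationary point, even of a strictly convex quadratic loss. For stationary data, slowly vanishing Gaussian noise repairs this: the perturbed algorithm follows the flow of the limiting subdifferential, which can be strictly smaller than Clarke's.

## 1. INTRODUCTION

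Recurrent back-propagation, a case of the algorithm of Williams and Zipser (1989), trains a network while it runs. Kuan, Hornik and White (KHW) showed that its weights track an ordinary differential equation, and that they converge to the stable equilibria if they keep returning to a compact part of the domain of attraction. Their theorem allows strongly dependent data, but requires a twice continuously differentiable network.

The later analyses known to us also require smoothness. Massé and Ollivier (2020) prove local convergence. Lam, Sirignano and Spiliopoulos (2025) prove that the expected gradient norm tends to zero for a class of sigmoid networks. Tadić (2015) obtains convergence to a single point for analytic objectives. None of these covers rectified linear units, clipped gates or max-pooling.

Without recurrence, much is known about nonsmooth learning. Davis, Drusvyatskiy, Kakade and Lee (2020) prove Clarke stationarity of limit points for tame objectives, using differential inclusions in the manner of Benaïm, Hofbauer and Sorin (2005). Bolte and Pauwels (2021) describe automatic differentiation by *conservative fields*. Their calculus extends to fixed point iterations (Bolte, Pauwels and Vaiter, 2022) and to expectations (Bolte, Le and Pauwels, 2023). Conservative fields may have spurious zeros, but under independent sampling these are harmless for generic initial weights and learning rates (Bolte and Pauwels, 2020; Bianchi, Hachem and Schechtman, 2022).

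We prove three results for contractive networks with weights in a convex compact set.

First, KHW's theorem extends to networks with rectifiers, under their dependence and learning rate conditions, when the data have a limiting law. A conservative field replaces the gradient. This part adapts the ideas just cited.

Second, the spurious zeros are no longer harmless. We give a network with independent data and a quadratic loss on which the algorithm converges to a nonstationary point from a whole interval of initial weights.

Third, and mainly, for stationary data we remove the spurious zeros by adding Gaussian noise at a slowly vanishing temperature. The limit dynamics are then governed by the limiting (Mordukhovich) subdifferential of the true loss. This is sharper than the Clarke conclusions above, and the loss need not be tame.

Noise of this form comes from annealing (Kushner, 1987; Gelfand and Mitter, 1991), although we cool faster. Zhang, Liang and Charikar (2017) use isoperimetry to show that such noise drives iterates out of nonstationary regions, an idea related to our Lemma 5. Li and Hu (2026) contrast bounded and Gaussian noise at sharply repulsive points of tame objectives. That is the closest analogue known to us of our last two results.

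## 2. HEURISTICS AND THE METHOD FOR NONSMOOTH NETWORKS

Let $Z_t=(Y_t,X_t^\top)^\top$ collect the target and the inputs. A network with weights $\theta\in\Theta\subset\mathbb R^s$ has recurrent variables $R_{t+1}=\rho(Z_t,R_t,\theta)$ and error $u(Z_t,R_t,\theta)$.

We call a map a *circuit* if it is computed by finitely many scalar nodes. Each node is a coordinate of the argument, a $C^1$ function of earlier nodes, or a rectifier $w_+=\max(w,0)$ of an earlier node $w$. A *formal derivative* is obtained from the chain rule by giving each rectifier an *admissible slope*: $1$ if $w>0$, $0$ if $w<0$, and any number in $[0,1]$ if $w=0$. Subscripts denote formal derivatives.

With all functions evaluated at $(Z_t,\hat R_t,\hat\theta_t)$, the algorithm is

$$\hat R_{t+1}=\rho,\qquad \hat\Delta_{t+1}=\rho_\theta^\top+\hat\Delta_t\rho_r^\top,\qquad \hat g_t=u\,(u_\theta^\top+\hat\Delta_tu_r^\top), \tag{2.1}$$

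$$\hat\theta_{t+1}=\pi\big[\hat\theta_t-\eta_t\hat g_t+(2\eta_tT_t)^{1/2}\zeta_t\big]. \tag{2.2}$$

Here $\pi$ is the Euclidean projection on $\Theta$, and the $\zeta_t$ are i.i.d. standard normal vectors independent of the data. Setting the temperature $T_t$ to zero gives KHW's algorithm.

The matrix $\hat\Delta_t$ combines derivatives taken at different past weights. In a smooth network the resulting error vanishes with the learning rate. Near a kink it need not, because an arbitrarily small change of weights can produce a pattern of active units that no fixed weight vector produces.

The noise has two effects. It keeps the weights, for most of the time, out of the thin regions where such patterns matter. It also makes the process, viewed on the scale $T_t$, a reversible diffusion. A spectral estimate for this diffusion shows that its negative average velocity must be a limiting subgradient.

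## 3. MAIN RESULTS

A sequence has *size* $-a$ if it is $O(m^{-b})$ for some $b>a$. We retain KHW's condition on the data.

**ASSUMPTION A.1:** The $Z_t$, $t\ge0$, lie in a compact box $K_z$. There is a process $\{V_t\}$, $\phi$-mixing of size $-1/2$ or $\alpha$-mixing of size $-1$, such that $Z_t$ is a measurable function of $(V_i)_{i\le t}$ and $\sup_t\|Z_t-E(Z_t\mid V_{t-m},\dots,V_{t+m})\|_2$ has size $-1/2$. ♦

**ASSUMPTION A.2:** The maps $u$ and $\rho$ are circuits. ♦

**ASSUMPTION A.3:** The sets $\Theta$ and $K_r$ are convex and compact, and $\Theta$ has interior points. On $K_z\times K_r\times\Theta$, the map $\rho$ takes values in $K_r$, and every formal derivative satisfies $|\rho_r|\le c$ in operator norm, where $0<c<1$. ♦

**ASSUMPTION A.4:** The initial values $\hat\theta_0\in\Theta$, $\hat R_0\in K_r$ and $\hat\Delta_0$ are fixed. Slopes at zero are chosen by a nonanticipating measurable rule. The learning rates are positive constants with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. ♦

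A *history* is a sequence $H=(z_0,z_{-1},\dots)$ in $K_z$. Histories form a compact space under the metric $\sum_jc^j|z_{-j}-z'_{-j}|$. Put $H_t=(Z_t,\dots,Z_1,Z_0,Z_0,\dots)$. KHW assume that the mean gradient converges. In its place we use the following stronger condition, which holds for stationary data.

**ASSUMPTION A.5:** The law of $H_t$ converges weakly to a law $\bar P$, with expectation $\bar E$. ♦

By contraction, each pair $(\theta,H)$ determines a unique sequence in $K_r$ with $r_{-j+1}=\rho(z_{-j},r_{-j},\theta)$ for all $j\ge1$. The true loss is

$$L(\theta)=\bar E\,\ell(\theta,H),\qquad \ell(\theta,H)=u(z_0,r_0,\theta)^2/2 .$$

It is Lipschitz on $\Theta$.

A *frozen run* at $(\theta,H)$ is a bounded solution of (2.1) over the infinite past with constant weights $\theta$. Admissible slopes may be chosen separately at each lag. Let $J(\theta,H)$ be the set of resulting values of $\hat g$ at time zero, and put

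$$D(\theta)=\Big\{g:\ g\cdot v\le \bar E\max_{g'\in J(\theta,H)}g'\cdot v\ \text{ for all }v\Big\}.$$

Let $N_\Theta$ denote the normal cone of $\Theta$.

Put $\tau_t=\sum_{i<t}\eta_i$, and let $\hat\theta(\tau)=\hat\theta_t$ on $[\tau_t,\tau_{t+1})$. A *limit path* is a locally uniform limit of shifts $\hat\theta(\tau^{(n)}+\cdot)$ with $\tau^{(n)}\to\infty$.

For a differential inclusion and a compact set $\Theta^*$, let $d(\Theta^*)$ be the set of points from which every solution tends to $\Theta^*$. We call $\Theta^*$ *asymptotically stable* if it is Liapunov stable and $d(\Theta^*)$ is a neighborhood of it in $\Theta$.

**THEOREM 3.1:** Suppose that A.1–A.5 hold and $T_t=0$. Put $\mathcal G=D+N_\Theta$ and $S=\{\theta:0\in\mathcal G(\theta)\}$. The following hold with probability one.

(a) Every sequence of shifts with $\tau^{(n)}\to\infty$ has a convergent subsequence. Every limit path is Lipschitz and satisfies, for almost every $\tau$,

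$$\dot\theta\in-\mathcal G(\theta),\qquad \frac{d}{d\tau}L(\theta)=-|\dot\theta|^2. \tag{3.1}$$

(b) If $\Theta^*$ is asymptotically stable for the inclusion in (3.1), and $\{\hat\theta_t\}$ has a limit point in $d(\Theta^*)$, then $\hat\theta_t\to\Theta^*$. If $\Theta^*$ is also finite, then $\hat\theta_t$ converges.

(c) For every neighborhood $U$ of $S$, we have $\tau_n^{-1}\sum_{t<n}\eta_t1\{\hat\theta_t\notin U\}\to0$. In particular, if $\hat\theta_t$ converges, its limit lies in $S$.

(d) If $L(S)$ has empty interior, then $L(\hat\theta_t)$ converges and every limit point of $\{\hat\theta_t\}$ lies in $S$.

Suppose further that, for each $\theta$, with $\bar P$-probability one no rectifier in the frozen run has argument zero. Then $L$ is $C^1$ and $D=\{\nabla L\}$. ♦

In this last case, (a) and (b) are the conclusions of KHW's Theorem 3.2, for networks that need not be differentiable. In general $D$ cannot be replaced by the gradient, even if $L$ is smooth.

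**PROPOSITION 3.2:** Let $\Theta=[-1,4]$, $K_r=[0,4]$, and

$$\rho(z,r,\theta)=\theta_+,\qquad u(z,r,\theta)=y-\theta+6(\theta-2r)_+ .$$

Let the $Y_t$ be i.i.d. with an atomless law on $[2,3]$. Assume A.4, $T_t=0$, $\eta_t\le1$ and $\eta_{t+1}\ge\eta_t/2$. Then $L(\theta)=E(Y_0-\theta)^2/2$, whose only stationary point is $EY_0$. Yet $\hat\theta_t\to0$ with probability one for every $\hat\theta_0<0$. ♦

Almost surely, the algorithm never evaluates a rectifier at zero in this example. Thus no convention for the slope at zero helps, and neither does a small perturbation of the initial weight.

We now add noise. A vector $g$ is a *Fréchet subgradient* at $\theta\in\Theta$ if

$$L(\theta')\ge L(\theta)+g\cdot(\theta'-\theta)-o(|\theta'-\theta|),\qquad\theta'\in\Theta.$$

The closure of the set of such pairs $(\theta,g)$ is the graph of the *limiting subdifferential* $\partial_\Theta L$ (Rockafellar and Wets, 1998). At interior points, Clarke's subdifferential is its convex hull. For $-|\theta|$ at zero, the two sets are $\{-1,1\}$ and $[-1,1]$.

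**ASSUMPTION A.6:** The process $\{Z_t\}$ is stationary. The temperature is $T_t=T(\tau_t)$, where $T$ is positive, nonincreasing and $C^1$, with $T'(\tau)\to0$, $T(\tau)\log\tau\to0$ and

$$\sum_t\eta_t^2\,T_t^{-s-4}<\infty. \quad ♦$$

For $\eta_t\propto(t+1)^{-\mu}$ with $1/2<\mu\le1$, any positive multiple of $1/\log^2(\tau+2)$ is an admissible temperature. For $\mu=1$, so is any negative power of $1+\tau$.

**THEOREM 3.3:** Under A.1–A.6, conclusions (a)–(d) of Theorem 3.1 hold with probability one for

$$\mathcal G=\partial_\Theta L,\qquad S=\{\theta:0\in\partial_\Theta L(\theta)\}. \quad ♦$$

The data may be discrete and may put mass on the kinks. The limit inclusion now depends only on $L$ and $\Theta$, and not on the circuit that computes the error.

Finally, consider KHW's two architectures. The hidden units are $A_{tj}=G(X_t^\top\gamma_j+R_t^\top\delta_j)$ and the output is $O_t=F(\alpha+A_t^\top\beta)$. The Jordan net has $R_{t+1}=O_t$, and the Elman net has $R_{t+1}=A_t$.

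**ASSUMPTION B.2:** The functions $F$ and $G$ have Lipschitz constants $c_F$ and $c_G$. Each is $C^1$ on finitely many closed intervals covering $\mathbb R$. ♦

**ASSUMPTION B.3:** The set $\Theta$ is convex and compact with interior points. For some $c<1$, throughout $\Theta$,

(a) (Jordan) $c_Fc_G\sum_j|\beta_j\delta_j|\le c$; or

(b) (Elman) $c_G|\delta|\le c$, where $|\delta|$ is the operator norm of the matrix with rows $\delta_j^\top$. ♦

**COROLLARY 3.4:** Theorems 3.1 and 3.3 hold for these nets with B.2 and B.3 in place of A.2 and A.3.

For the Elman net, suppose also that $F$ is $C^1$ and that, under $\bar P$, one input has an atomless conditional law given the other present inputs and all past inputs. If its weights into the hidden units are nonzero throughout $\Theta$, then $L$ is $C^1$ and $D=\{\nabla L\}$. ♦

## 4. SUMMARY AND CONCLUDING REMARKS

Under contraction, recurrent back-propagation does not need a differentiable network. It follows the projected gradient flow when the data avoid the kinks. When they do not, it can stop at a nonstationary point of the loss. For stationary data, vanishing Gaussian noise prevents this and selects the limiting subgradient flow.

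We have not obtained rates of convergence. Conclusion (c) is unconditional, but the statements about all limit points need the hypothesis of (b) or (d). Assumption A.6 excludes some square summable learning rates. Proposition 3.2 has one trained weight shared by several units, and we do not know whether such traps persist when all weights are trained separately.

## MATHEMATICAL APPENDIX

The letter $C$ denotes constants that may change from line to line.

We repeatedly use one observation. The derivative of a Lipschitz function $w$ vanishes almost everywhere on $\{w=0\}$. Hence, almost everywhere,

$$\nabla(w_+)=\omega\nabla w\quad\text{for every admissible slope }\omega. \tag{1}$$

Applied along segments, this shows that $\rho(z,\cdot,\theta)$ is a $c$-contraction of $K_r$. It follows that the nodes of frozen runs are continuous in $H$ and Lipschitz in $\theta$, uniformly in the lag, and that $\ell$ is jointly Lipschitz.

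Fix $C_\Delta\ge\max\{|\hat\Delta_0|,\sup|\rho_\theta|/(1-c)\}$. A *run* on $H$ of length $n\le\infty$ is a solution of (2.1) over the lags $j\le n$, with arbitrary weights $\theta_{-j}\in\Theta$, states in $K_r$ and $|\Delta_{-j}|\le C_\Delta$. Its *output* is the value of $\hat g$ at lag zero. Its *discrepancy* from $\theta$ is

$$c^n+\sum_{j\le n}c^j|\theta_{-j}-\theta|.$$

By contraction, a node at lag $j$ differs from its frozen value at $(\theta,H)$ by at most $Cc^{-j}$ times the discrepancy. The vector $\hat g_t$ is the output of a run on $H_t$ of length $t$.

**LEMMA 1:**

(i) Let $(\theta_n,H^n)\to(\theta,H)$, and take runs on $H^n$ whose discrepancies from $\theta_n$ tend to zero. Every limit point of their outputs lies in $J(\theta,H)$.

(ii) Fix $H$, and let $x\mapsto\theta(x)\in\Theta$ be Lipschitz on an open subset of a Euclidean space. For almost every $x$, we have $d\,\ell(\theta(x),H)=g\cdot d\theta(x)$ for all $g\in J(\theta(x),H)$.

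(iii) Fix $\varepsilon>0$. Given $H$ and a ball in $\Theta$ of radius $R\le\kappa$, call a point $\theta$ of the ball *bad* if two runs on $H$, each with discrepancy less than $\kappa R$ from $\theta$, have outputs more than $\varepsilon$ apart. The proportion of the ball's volume that is bad tends to zero as $\kappa\to0$, uniformly in $H$ and the ball. ♦

*Proof.* (i) The nodes at each lag converge to their frozen values. Along a diagonal subsequence the slopes and the matrices $\Delta_{-j}$ converge too. The limiting slopes are admissible, so the limit is a frozen run.

(ii) At almost every $x$, all of the countably many nodes are differentiable and satisfy (1). For any frozen run, $dr_{-j}$ and $\Delta_{-j}^\top d\theta$ are then bounded solutions of the same contracting linear recursion. They therefore coincide, and the chain rule at lag zero gives the claim.

(iii) Otherwise there are $\kappa_n\to0$, histories $H^n\to H$, and balls with centers $\theta_n\to\theta$ and radii $R_n\le\kappa_n$, whose bad proportions stay away from zero. For each frozen node $v$ at each lag, put

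$$v^n(x)=\frac{v(\theta_n+R_nx,H^n)-v(\theta_n,H^n)}{R_n},\qquad o_v^n=\frac{v(\theta_n,H^n)}{R_n},\qquad |x|<1.$$

Along a diagonal subsequence, $v^n\to v^\infty$ uniformly and $o_v^n\to o_v\in[-\infty,\infty]$. The functions $v^\infty$ share a Lipschitz constant.

At a $C^1$ node, $v^\infty$ is a linear combination of earlier limits, with coefficients given by the partial derivatives at $(\theta,H)$. At a rectifier $v=w_+$, we have $v^\infty=(o_w+w^\infty)_+-(o_w)_+$ if $o_w$ is finite. If $o_w$ is $+\infty$ or $-\infty$, then $v^\infty$ is $w^\infty$ or $0$, respectively.

Fix $x$ at which all the $v^\infty$ are differentiable, and at which $\nabla w^\infty(x)=0$ whenever $o_w+w^\infty(x)=0$. Almost every $x$ qualifies. Take any runs on $H^n$ with discrepancy less than $\kappa_nR_n$ from $\theta_n+R_nx$, and extract limits of their slopes and matrices as in (i).

In these runs the node $w$ equals $R_n(o_w^n+w^n(x)+o(1))$. So the limiting slope $\omega$ of $v=w_+$ is determined by the sign of $o_w+w^\infty(x)$ whenever this is nonzero. In every case, $\nabla v^\infty(x)=\omega\nabla w^\infty(x)$.

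Thus $\nabla r_{-j}^\infty(x)$ and the limits of the $\Delta_{-j}$ are bounded solutions of the same contracting recursion. The outputs therefore converge to $\nabla\ell^\infty(x)$, whichever runs were chosen. Hence $\theta_n+R_nx$ is bad for only finitely many $n$, and dominated convergence gives a contradiction. ∎

By (i), $J$ has a closed graph. It is bounded, so $\max_{g\in J(\theta,H)}g\cdot v$ is upper semicontinuous. By Fatou's lemma, $D$ and $D+N_\Theta$ have closed graphs.

**LEMMA 2:** Assume A.1–A.5. With probability one, for every continuous $f$ and every $b>0$,

$$\sum_{t:\ \tau\le\tau_t<\tau+b}\eta_tf(H_t)\to b\,\bar Ef\qquad(\tau\to\infty). \tag{2}$$

If A.6 also holds, then with probability one, for every $N$,

$$\sup_{\theta\in\Theta}\ \max_{t':\ 0\le\tau_{t'}-\tau_t\le NT_t}\Big|\sum_{i=t}^{t'-1}\eta_i\big(\ell(\theta,H_i)-L(\theta)\big)\Big|=o(T_t^2). \quad ♦ \tag{3}$$

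*Proof.* Let $f$ be Lipschitz. Replace the entries of $H_t$ at lags up to $m/2$ by their conditional expectations given $V_{t-m},\dots,V_{t+m}$, and replace the others by a constant. This shows that $f(H_t)$ is near epoch dependent of size $-1/2$. Being bounded, it is after centering a mixingale of size $-1/2$ (McLeish, 1975, Theorem 3.1). McLeish's maximal inequality gives

$$E\max_{t\le k\le t'}\Big|\sum_{i=t}^k\eta_i\big(f(H_i)-Ef(H_i)\big)\Big|^2\le C\sum_{i=t}^{t'}\eta_i^2, \tag{4}$$

with $C$ uniform over $f$ with a given bound and Lipschitz constant. The centered series therefore converges almost surely. Assumption A.5 and a countable dense family of Lipschitz functions give (2).

Assumption A.6 implies that $\eta_t=o(T_t^2)$, and that $T_{t'}/T_t\to1$ when $0\le\tau_{t'}-\tau_t\le NT_t$. In particular $T_{t+1}/T_t\to1$, so $c^t=o(T_t)$. By stationarity, $|E\ell(\theta,H_t)-L(\theta)|\le Cc^t=o(T_t)$.

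Cut the large times into consecutive blocks, where a block starting at $t$ has $\tau$-length between $T_t$ and $2T_t$. For this block take an $\varepsilon T_t$-net of $\Theta$ with at most $C_\varepsilon T_t^{-s}$ points. By (4), the probability that a centered partial sum exceeds $\varepsilon T_t^2$ at some net point is at most

$$C_\varepsilon T_t^{-s-4}\sum_{\text{block}}\eta_i^2.$$

These bounds are summable. Passing from the net to $\Theta$ costs $C\varepsilon T_t^2$, and each window in (3) meets a bounded number of blocks. The Borel–Cantelli lemma gives (3). ∎

For a closed convex set $K$ and a continuous path $w$ starting in $K$, the *reflection* of $w$ is the continuous path $\xi=w-k$ in $K$ such that $k(0)=0$, $k$ has locally bounded variation, and $dk$ is an outward normal at $\xi$. It exists and is unique (Tanaka, 1979). If $w$ is Lipschitz, so is $\xi$ (Moreau, 1977).

By convexity, there is $r_0>0$ such that all the sets $K=(\Theta-\theta)/T$ with $0<T\le1$, and their limits, satisfy

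$$K\cap B(x,1)\text{ contains a ball of radius }r_0\text{ for every }x\in K. \tag{5}$$

Convergence of sets means pointwise convergence of their distance functions.

**LEMMA 3:** Let closed convex sets $K_n\to K$ satisfy (5). Let step functions $w^n$ with $w^n(0)\in K_n$ converge locally uniformly to a continuous $w$. Start $\xi^n$ at $w^n(0)$, and at each jump of $w^n$ add that jump and project on $K_n$. Then $\xi^n$ converges locally uniformly to the reflection of $w$ in $K$. ♦

*Proof.* We use the classical estimates for this problem. Put $k^n=w^n-\xi^n$. Consider an interval starting at $\tau$ on which $w^n$ oscillates by at most $e$, and put $p=\xi^n(\tau)-k^n+k^n(\tau)$. If $B(y,r)\subset K_n$, each jump $\Delta k^n$ changes $|p-y|^2$ by at most $-2(r-e)|\Delta k^n|$.

Taking the ball from (5), with $e\le r_0/2$, bounds the variation of $k^n$ on the interval by $1/r_0$. Taking $y=\xi^n(\tau)$ and $r=0$ then gives $|k^n-k^n(\tau)|^2\le2e/r_0$.

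So subsequences converge to continuous limits, with $k$ of locally bounded variation. The inequalities $\int(\xi^n-y)\cdot dk^n\ge0$, for $y\in K_n$ and any interval, pass to the limit. They identify it as the reflection. ∎

**Proof of Theorem 3.1.** We prove the result also under A.6, with the same $\mathcal G=D+N_\Theta$. In that case the probability that a partial sum of the noise over $n\le\tau_t<n+1$ exceeds $\varepsilon$ is at most $C\exp(-\varepsilon^2/(CT(n)))$. This is summable, so almost surely the noise disappears from the limits of the shifts.

(a) The $\hat g_t$ are bounded. Along a subsequence, the shifted sums $\sum\eta_t\hat g_t$ converge to a Lipschitz function, with derivative $g(\tau)$ say. By Lemma 3, the shifted weights converge along a further subsequence to a Lipschitz path with

$$\dot\theta=-g-\nu,\qquad \nu\in N_\Theta(\theta)\quad\text{almost everywhere}.$$

Fix a time $\tau>0$ at which $g(\tau)$ exists, a vector $v$, and a continuous $f$ with $f(H)>\max_{g'\in J(\theta(\tau),H)}g'\cdot v$ for all $H$. By Lemma 1(i) and compactness, every run on any $H$ with sufficiently small discrepancy from $\theta(\tau)$ has an output $g'$ with $g'\cdot v\le f(H)$.

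Since $\hat\theta_{t+1}-\hat\theta_t\to0$, this applies to the algorithm at shifted times near $\tau$. Then (2) gives $g(\tau)\cdot v\le\bar Ef$. A bounded upper semicontinuous function is a decreasing limit of continuous ones, so $g(\tau)\in D(\theta(\tau))$.

By Lemma 1(ii) and Fubini's theorem, for almost every $\tau$ we have $dL/d\tau=g'\cdot\dot\theta$ for all $g'\in D(\theta)$. Also $\nu\cdot\dot\theta=0$, because $\tau'\mapsto\nu(\tau)\cdot\theta(\tau')$ is maximal at $\tau$. Hence $dL/d\tau=-|\dot\theta|^2$.

The proofs of (b)–(d) are standard. They use only (a) and the closedness of the graph of $\mathcal G$.

(b) A limit path starting in $d(\Theta^*)$ approaches $\Theta^*$, so $\liminf\operatorname{dist}(\hat\theta_t,\Theta^*)=0$. Suppose the upper limit exceeds $\varepsilon>0$. Choose $\delta<\varepsilon$ such that solutions starting within $\delta$ of $\Theta^*$ stay within $\varepsilon/2$ and tend to $\Theta^*$.

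There are infinitely many passages from distance $\delta/2$ to distance $\varepsilon$ that do not return below $\delta/2$. Take a limit path from their starting times. It stays within $\varepsilon/2$, so the durations of the passages tend to infinity. It then stays at distance at least $\delta/2$ forever, a contradiction. The statement for finite $\Theta^*$ follows because the increments tend to zero.

(c) We may take $U$ open. On $\Theta\setminus U$ we have $\operatorname{dist}(0,\mathcal G)\ge m$ for some $m>0$. By (3.1), a limit path spends time at most $C/m^2$ there. By Fatou's lemma, the same bound holds asymptotically for $\hat\theta(\cdot)$ in windows of any fixed length. Letting the length grow gives (c).

(d) The set $L(S)$ is compact. If $L(\hat\theta_t)$ does not converge, it crosses some interval $[l_1,l_2]$ disjoint from $L(S)$ upward infinitely often. This yields a limit path that starts at level $l_1$ and stays at or above it for a positive time, contradicting (3.1). So $L(\hat\theta_t)$ converges. By (3.1), every limit path is then constant and lies in $S$.

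Under the final hypothesis, $J(\theta,H)$ is almost surely a single point, so $D(\theta)$ is a single point too. Being bounded with a closed graph, $D$ is continuous. The chain rule along segments identifies it with $\nabla L$. ∎

**Proof of Proposition 3.2.** At frozen weights $r=\theta_+$, so $(\theta-2r)_+=0$. This gives the formula for $L$.

If $\hat\theta_t<0$, the rectifier in $u$ is off, and $\hat\theta_{t+1}=\hat\theta_t+\eta_t(Y_t-\hat\theta_t)$. The increment lies in $[2\eta_t,4\eta_t]$, and $\hat\theta_{t+1}\ne0$ almost surely.

If $\hat\theta_{t-1}<0<\hat\theta_t$, then $\hat R_t=\hat\Delta_t=0$ and $\hat\theta_t\le4\eta_{t-1}\le8\eta_t$. The rectifier in $u$ is on, so

$$\hat g_t=5(Y_t+5\hat\theta_t)\in[10,115],\qquad -115\eta_t\le\hat\theta_{t+1}<0.$$

By induction only these two cases occur. The second occurs infinitely often because $\sum\eta_t=\infty$. From such a time $t$ until the next, the weight stays at or above $-115\eta_t$. Since $\hat\theta_t\le8\eta_t$ at all times, $\hat\theta_t\to0$. ∎

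For Theorem 3.3 we use reflected diffusions. Let $K$ be closed and convex and satisfy (5), let $\Phi$ be Lipschitz, and let $W$ be a standard Brownian motion. The $\Phi$-*diffusion* in $K$ is the process $\xi$ that is the reflection of

$$\xi(0)+\sqrt2\,W(\sigma)-\int_0^\sigma\nabla\Phi(\xi)\,d\sigma'.$$

It exists and is unique in law by Girsanov's theorem. We need two standard facts.

* It is the symmetric Markov process on $L^2(K,e^{-\Phi}dx)$ with Neumann Dirichlet form $\int_K|\nabla\psi|^2e^{-\Phi}$ (see Fukushima, Oshima and Takeda, 2011, Section 6.3).
* For $\Phi=0$ it has a transition density, which at time one is at most $C/\operatorname{vol}(K\cap B(x,1))$, with $C$ depending only on $s$ (see Gyrya and Saloff-Coste, 2011).

By Girsanov's theorem, the second fact has the following consequence. With any bounded adapted drift, $\xi(\sigma)$ has a density for $\sigma>0$. At $\sigma=1$, the $L^2(dx)$ norm of this density is bounded in terms of $s$, $r_0$ and the bound on the drift.

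From now on assume A.6 and fix a data sequence satisfying (2) and (3), so that only the $\zeta_t$ are random. Extend $\ell$ and $L$ to $\mathbb R^s$ by composition with $\pi$.

Take times $t_n\to\infty$, and for each $n$ fix an arbitrary past of the algorithm up to $t_n$. Write $\theta_n=\hat\theta_{t_n}$, abbreviate $T_{t_n}$ to $T$, and put

$$\xi^n(\sigma)=\frac{\hat\theta(\tau_{t_n}+T\sigma)-\theta_n}{T},\qquad K_n=\frac{\Theta-\theta_n}{T},\qquad \Phi^n(x)=\frac{L(\theta_n+Tx)-L(\theta_n)}{T}.$$

Projection on $K_n$ does not increase $|x|$. By Taylor's formula, one step multiplies the conditional expectation of $\exp\sqrt{1+|\xi^n|^2}$ by at most $1+C\eta_t/T$. Hence

$$E\exp|\xi^n(\sigma)|\le e^{C(1+\sigma)}. \tag{6}$$

**LEMMA 4:** Along a subsequence, $K_n\to K$, $\Phi^n\to\Phi$ locally uniformly, and $\xi^n$ converges in law to the $\Phi$-diffusion in $K$ started at zero. ♦

*Proof.* The first two limits exist by compactness. The process $\xi^n$ is driven by $\sqrt2\,W^n-\int b^n$, up to a vanishing interpolation error. Here $W^n$ is the rescaled Gaussian walk, and $b^n(\sigma)=\hat g_t$ for the step $t$ in progress at rescaled time $\sigma$.

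Along a subsequence, $(W^n,\int b^n)$ converges in law to $(W,\int b)$, where $b$ is bounded and $W$ is a Brownian motion for the joint filtration. By Lemma 3, $\xi^n$ converges jointly with them to the reflection $\xi$ of $\sqrt2\,W-\int b$. For $\sigma>0$, $\xi(\sigma)$ has a density, so it is almost surely interior to $K$. It remains to show that $b=\nabla\Phi(\xi)$.

Define $\Phi^n_\sigma$ like $\Phi^n$, with $\ell(\cdot,H_t)$ in place of $L$. Let $A_\delta$ denote averaging over balls of radius $\delta$. We claim that, for each $\sigma>0$,

$$\lim_{\delta\to0}\limsup_n E\big|b^n(\sigma)-\nabla A_\delta\Phi^n_\sigma(\xi^n(\sigma))\big|=0. \tag{7}$$

Fix $M$ and $\varepsilon$. Let $\mathcal B$ be the ball of radius $M\sqrt\delta$ about $\xi^n(\sigma-\delta)$, and put

$$\tilde x=\xi^n(\sigma-\delta)+\sqrt2\,\big(W^n(\sigma)-W^n(\sigma-\delta)\big).$$

With probability tending to one, as $n\to\infty$ and then $\delta\to0$, the path $\xi^n$ stays at distance at least $\delta^{1/4}$ from the boundary of $K_n$ during $[\sigma-\delta,\sigma]$. On this event $\mathcal B\subset K_n$, no projection acts, and $|\xi^n(\sigma)-\tilde x|\le C\delta$.

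The discrepancy of the actual run from $\hat\theta_t$ is $o(T)$ in probability. Indeed, each step after $t_n$ has mean length $O(\eta_i+\sqrt{\eta_iT})=o(T)$. Earlier times contribute at most $Cc^{t-t_n}$, and $t-t_n\ge\sigma/T$ for large $n$ because $\eta_i=o(T^2)$.

So, with probability tending to one, the actual run has discrepancy less than $C\delta T$ from $\theta_n+T\tilde x$. The same is true of every frozen run at a point within $\delta T$ of $\hat\theta_t$.

Apply Lemma 1(iii) to the ball $\theta_n+T\mathcal B$, with $\kappa=C\sqrt\delta/M$. Given the past at $\sigma-\delta$, the point $\tilde x$ is Gaussian with density at most $C\delta^{-s/2}$. Hence the probability that it lies in $\mathcal B$ and corresponds to a bad point tends to zero with $\delta$. The probability that it lies outside $\mathcal B$ is small when $M$ is large.

At a point that is not bad, $\hat g_t$ is within $\varepsilon$ of the outputs of all those frozen runs. By Lemma 1(ii), these outputs equal $\nabla\ell(\cdot,H_t)$ almost everywhere, so their average is $\nabla A_\delta\Phi^n_\sigma(\xi^n(\sigma))$. All the vectors involved are bounded, and (7) follows.

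By (3), the integral of $\Phi^n_\sigma-\Phi^n$ over any bounded interval of $\sigma$ tends to zero, uniformly in $x$. For fixed $\delta$, the operator $\nabla A_\delta$ is continuous under locally uniform convergence, and the functions $\nabla A_\delta\Phi^n_\sigma$ share a Lipschitz constant. Freezing $\xi^n$ on short intervals therefore gives, jointly with the earlier limits,

$$\int_0^\sigma\nabla A_\delta\Phi^n_{\sigma'}(\xi^n)\,d\sigma'\ \to\ \int_0^\sigma\nabla A_\delta\Phi(\xi)\,d\sigma'.$$

Finally, $\nabla A_\delta\Phi\to\nabla\Phi$ almost everywhere, and $\xi(\sigma')$ has a density. Together with (7), this gives $b=\nabla\Phi(\xi)$. ∎

**LEMMA 5:** Let $\xi$ be the $\Phi$-diffusion in $K$ started at $0\in K$, with $\Phi(0)=0$. Let $a\in\mathbb R^s$, $m>0$ and $\Psi(x)=\Phi(x)-a\cdot x$. Suppose that

$$\min_{x'\in K,\ |x'-x|\le R}\Psi(x')\le\Psi(x)-mR\qquad\text{for all }x\in K,\ R>0. \tag{8}$$

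Then, for $N\ge2$,

$$E\big[\Phi(\xi(N))-2a\cdot\xi(N)\big]\le(|a|^2-2\lambda)N+C\log N. \tag{9}$$

The constants $\lambda>0$ and $C$ depend only on $s$, $r_0$, $m$, $|a|$ and a Lipschitz bound for $\Phi$. ♦

*Proof.* We first show that every $\psi$ in the form domain satisfies

$$\lambda\int_K\psi^2e^{-\Psi}\le\int_K|\nabla\psi|^2e^{-\Psi}. \tag{10}$$

Take a maximal $1$-separated set $\{x_i\}$ in $K$. The sets $B_i=K\cap B(x_i,1)$ cover $K$ with bounded overlap, and their volumes are comparable by (5). By (8), for each $i$ there is $i'$ with $|x_{i'}-x_i|\le R+1$ and $\Psi(x_{i'})\le\Psi(x_i)-mR+C$.

The Poincaré inequality on the convex set $B_i^*=K\cap B(x_i,R+2)$ gives

$$\int_{B_i}\psi^2\le C\int_{B_{i'}}\psi^2+C_R\int_{B_i^*}|\nabla\psi|^2,$$

with $C$ independent of $R$. Since $\Psi$ is Lipschitz,

$$\int_{B_i}\psi^2e^{-\Psi}\le Ce^{-mR}\int_{B_{i'}}\psi^2e^{-\Psi}+C_R\int_{B_i^*}|\nabla\psi|^2e^{-\Psi}.$$

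Each index occurs as $i'$ at most $C(R+1)^s$ times. Sum over $i$, and choose $R$ so large that the first term on the right can be absorbed on the left. This proves (10).

Let $Q_\sigma$ be the semigroup of the $\Psi$-diffusion, and let $\|\cdot\|$ be the norm of $L^2(K,e^{-\Psi}dx)$. We use the method of Davies (1987). For a bounded Lipschitz $\chi$ with $|\nabla\chi|\le|a|/2$, the function $\psi=e^\chi Q_\sigma f$ satisfies

$$\frac12\frac d{d\sigma}\|\psi\|^2=-\int_K\big(|\nabla\psi|^2-|\nabla\chi|^2\psi^2\big)e^{-\Psi}\le\Big(\frac{|a|^2}4-\lambda\Big)\|\psi\|^2.$$

By truncation, the resulting norm bound extends to $\chi(x)=a\cdot x/2$ and

$$f(x)=e^{(\Psi(x)-a\cdot x)/2}(1+|x|)^{-s},$$

for which $\|e^\chi f\|\le C$. Thus $h=e^{\chi-\Psi/2}Q_{N-1}f$ satisfies

$$\|h\|_{L^2(K,dx)}\le Ce^{(|a|^2/4-\lambda)N}.$$

The drifts of the $\Phi$- and $\Psi$-diffusions differ by $a$. Over a time $N-1$, the relative entropy of the first with respect to the second is therefore at most $|a|^2N/4$. The entropy inequality, applied conditionally on $\xi(1)$, gives

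$$E\log f(\xi(N))\le\frac{|a|^2N}4+E\log Q_{N-1}f(\xi(1))\le\frac{|a|^2N}4+\log Eh(\xi(1))+C.$$

The density of $\xi(1)$ is bounded in $L^2(dx)$, so the right side is at most $(|a|^2/2-\lambda)N+C$. Now $2\log f=\Phi-2a\cdot x-2s\log(1+|x|)$, and Itô's formula gives $E|\xi(N)|\le CN$. This proves (9). ∎

**Proof of Theorem 3.3.** The proof of Theorem 3.1 gave relative compactness of the shifts, the Lipschitz property of limit paths, and the identity $dL/d\tau=-|\dot\theta|^2$. The graph of $\partial_\Theta L$ is closed. So it suffices to show that limit paths satisfy $-\dot\theta\in\partial_\Theta L(\theta)$ almost everywhere.

Fix $(\theta^*,a)\in\Theta\times\mathbb R^s$ outside this graph. There is $m>0$ such that no Fréchet subgradient at a point near $\theta^*$ lies within $2m$ of $a$. For $\theta\in\Theta$ near $\theta^*$ and small $R$, minimize

$$L(\theta')-a\cdot\theta'+\frac mR|\theta'-\theta|^2\qquad\text{over }\theta'\in\Theta,\ |\theta'-\theta|\le R.$$

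A minimizer with $|\theta'-\theta|<R$ would have the Fréchet subgradient $a-2m(\theta'-\theta)/R$, which is excluded. Hence $|\theta'-\theta|=R$, and

$$L(\theta')-a\cdot\theta'\le L(\theta)-a\cdot\theta-mR.$$

This inequality survives rescaling and passage to the limit. So there is a neighborhood $O$ of $\theta^*$ such that every limit $(K,\Phi)$ in Lemma 4 with $\theta_n\in O$ satisfies (8).

The constants in Lemma 5 are the same for all these limits. Fix $N\ge2$ with $C\log N\le\lambda N/2$. Put $\Lambda(\theta)=L(\theta)-2a\cdot\theta$, and let $t^+$ be the first index with $\tau_{t^+}-\tau_t\ge NT_t$. For all large $t$ and every past with $\hat\theta_t\in O$,

$$E\big[\Lambda(\hat\theta_{t^+})-\Lambda(\hat\theta_t)\mid\text{past}\big]\le(|a|^2-\lambda)(\tau_{t^+}-\tau_t). \tag{11}$$

Indeed, a sequence of violations would contradict (9), by Lemma 4 and the uniform integrability supplied by (6).

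Partition time by $t_{k+1}=t_k^+$. Let $M_k$ be the increment of $\Lambda$ over block $k$, minus its conditional mean. By (6), the conditional expectation of $\exp(|M_k|/(CT_{t_k}))$ is bounded. Hence

$$E[e^{qM_k}\mid\text{past}]\le\exp(Cq^2T_{t_k}^2)\qquad\text{for }|q|\le1/(CT_{t_k}).$$

Over the blocks starting in $n\le\tau<n+1$, we have $\sum T_{t_k}^2\le CT(n)$. Take $|q|$ to be a small multiple of $1/T(n)$. The exponential maximal inequality then bounds the probability that a partial sum of these $M_k$ exceeds $\varepsilon$ in absolute value by $2\exp(-c_\varepsilon/T(n))$, with $c_\varepsilon>0$. This is summable by A.6.

Almost surely, therefore, the $M_k$ disappear from all limit paths. By (11), at almost every time at which a limit path lies in $O$,

$$-|\dot\theta|^2-2a\cdot\dot\theta=\frac d{d\tau}\Lambda(\theta)\le|a|^2-\lambda .$$

Equivalently, $|\dot\theta+a|^2\ge\lambda$. So for almost every $\tau$, the pair $(\theta,-\dot\theta)$ avoids the neighborhood $O\times\{g:|g-a|^2<\lambda\}$ of $(\theta^*,a)$.

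These neighborhoods are not random, and countably many of them cover the complement of the graph of $\partial_\Theta L$. This proves (a) for almost every noise sequence, given almost any data sequence. Conclusions (b)–(d) follow as before. ∎

**Proof of Corollary 3.4.** Each of $F$ and $G$ is a $C^1$ function plus a finite linear combination of shifted rectifiers, one for each kink. So $u$ and $\rho$ are circuits. The formal derivatives of $F$ and $G$ lie between their one-sided derivatives, so B.3 gives $|\rho_r|\le c$. Then $|\rho(z,r,\theta)|\le C+c|r|$, and a large ball serves as $K_r$.

Under the additional hypotheses, fix $\theta$. The argument of each hidden unit at lag zero has an atomless law, so it almost surely misses the kinks of $G$. The law $\bar P$ is shift invariant, so the same holds at every lag. The last part of Theorem 3.1 applies. ∎

## REFERENCES

Benaïm, M., J. Hofbauer and S. Sorin (2005): "Stochastic Approximations and Differential Inclusions," *SIAM Journal on Control and Optimization* 44.

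Bianchi, P., W. Hachem and S. Schechtman (2022): "Convergence of Constant Step Stochastic Gradient Descent for Non-Smooth Non-Convex Functions," *Set-Valued and Variational Analysis* 30.

Bolte, J., T. Le and E. Pauwels (2023): "Subgradient Sampling for Nonsmooth Nonconvex Minimization," *SIAM Journal on Optimization* 33.

Bolte, J. and E. Pauwels (2020): "A Mathematical Model for Automatic Differentiation in Machine Learning," *Advances in Neural Information Processing Systems* 33.

Bolte, J. and E. Pauwels (2021): "Conservative Set Valued Fields, Automatic Differentiation, Stochastic Gradient Methods and Deep Learning," *Mathematical Programming* 188.

Bolte, J., E. Pauwels and S. Vaiter (2022): "Automatic Differentiation of Nonsmooth Iterative Algorithms," *Advances in Neural Information Processing Systems* 35.

Davies, E.B. (1987): "Explicit Constants for Gaussian Upper Bounds on Heat Kernels," *American Journal of Mathematics* 109.

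Davis, D., D. Drusvyatskiy, S. Kakade and J.D. Lee (2020): "Stochastic Subgradient Method Converges on Tame Functions," *Foundations of Computational Mathematics* 20.

Fukushima, M., Y. Oshima and M. Takeda (2011): *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. Berlin: de Gruyter.

Gelfand, S.B. and S.K. Mitter (1991): "Recursive Stochastic Algorithms for Global Optimization in $\mathbb R^d$," *SIAM Journal on Control and Optimization* 29.

Gyrya, P. and L. Saloff-Coste (2011): *Neumann and Dirichlet Heat Kernels in Inner Uniform Domains*. Astérisque 336.

Kuan, C.-M., K. Hornik and H. White: "Some Convergence Results for Learning in Recurrent Neural Networks."

Kushner, H.J. (1987): "Asymptotic Global Behavior for Stochastic Approximation and Diffusions with Slowly Decreasing Noise Effects: Global Minimization via Monte Carlo," *SIAM Journal on Applied Mathematics* 47.

Lam, S.C.-H., J. Sirignano and K. Spiliopoulos (2025): "Convergence Analysis of Real-time Recurrent Learning (RTRL) for a Class of Recurrent Neural Networks," arXiv:2501.08040.

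Li, S. and J. Hu (2026): "Stochastic Subgradient Descent at Sharply Repulsive Points: A Bounded Noise Counterexample and Gaussian Noise Avoidance," arXiv:2610.07777.

Massé, P.-Y. and Y. Ollivier (2020): "Convergence of Online Adaptive and Recurrent Optimization Algorithms," arXiv:2005.05645.

McLeish, D.L. (1975): "A Maximal Inequality and Dependent Strong Laws," *Annals of Probability* 3.

Moreau, J.J. (1977): "Evolution Problem Associated with a Moving Convex Set in a Hilbert Space," *Journal of Differential Equations* 26.

Rockafellar, R.T. and R.J.-B. Wets (1998): *Variational Analysis*. Berlin: Springer.

Tadić, V.B. (2015): "Convergence and Convergence Rate of Stochastic Gradient Search in the Case of Multiple and Non-Isolated Extrema," *Stochastic Processes and their Applications* 125.

Tanaka, H. (1979): "Stochastic Differential Equations with Reflecting Boundary Condition in Convex Regions," *Hiroshima Mathematical Journal* 9.

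Williams, R.J. and D. Zipser (1989): "A Learning Algorithm for Continually Running Fully Recurrent Neural Networks," *Neural Computation* 1.

Zhang, Y., P. Liang and M. Charikar (2017): "A Hitting Time Analysis of Stochastic Gradient Langevin Dynamics," *Proceedings of the Conference on Learning Theory*.
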